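# ON THE EXACT HULL FOR FRÉCHET SUBGRADIENTS OF A POINTWISE LIMIT OF CONTINUOUS FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Fréchet subgradient of a pointwise limit of continuous functions on $\mathbb R^d$ is known to lie in the closed convex hull of the subgradients of these functions taken at nearby points with nearby values. We replace the convex hull of this set $K$ by the closure of $K+L$, where $L$ is the least subspace modulo which the horizon cone of $K$ contains no line. The estimate holds for the lower semicontinuous envelope of any lower limit of continuous functions, and in this class it is the best possible for every $K$. It extends to finite-dimensional restrictions of subgradients in a Fréchet smooth space. In $\mathbb R^d$, no hull is needed if $L=\{0\}$, and none is needed outside a meagre set if $\dim L=1$. If $\dim L=2$, a hull may be needed at every point, even for polynomials converging to zero. As an application, we find all closed star-shaped constraints on subgradients that are inherited by continuous pointwise limits of continuous functions.

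**Keywords:** Fréchet subdifferential, Pointwise limit, Lower limit of continuous functions, Horizon cone, Epi-convergence, Viscosity supersolution.

## 1. Introduction

Let continuous functions $f_n$ on a Banach space $\mathbb X$ have a limit $f$ of some kind. For $\delta>0$ and a point $\bar x$ with finite $f(\bar x)$, put
$$Z_\delta(\bar x)\triangleq\big\{\zeta\in\hat\partial f_n(x)\ \big|\ n>1/\delta,\ \ \|x-\bar x\|<\delta,\ \ |f_n(x)-f(\bar x)|<\delta\big\}. \tag{1.1}$$
Khlopin derived the following estimate from his two-sided mean value inequality.

**Proposition 1** [8, Proposition 2]. *If $\mathbb X$ is reflexive and $f$ is the lower semicontinuous envelope of $\limsup_n f_n$, then*
$$\hat\partial f(\bar x)\subset\operatorname{cl}\operatorname{co}Z_\delta(\bar x)\quad\text{for all }\delta>0. \tag{1.2}$$

For a locally uniform limit on $\mathbb R^d$, one has the much stronger inclusion
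$$\hat\partial f(\bar x)\subset\operatorname{cl}Z_\delta(\bar x)\quad\text{for all }\delta>0. \tag{1.3}$$
An upper limit contains a supremum, which explains the convex hull in (1.2). For an ordinary pointwise limit or a lower limit, this explanation does not apply, but (1.3) can still fail. The main goal of this paper is to find the correct hull for these limits. We prove that, in $\mathbb R^d$,
$$\hat\partial f(\bar x)\subset\operatorname{cl}\big(Z_\delta(\bar x)+L\big), \tag{1.4}$$
where $L$ is the least subspace such that the projection of $Z_\delta(\bar x)$ along $L$ has no two opposite directions at infinity. We also prove that, for every set $K$, the information $Z_\delta(\bar x)\subset K$ implies nothing better than the corresponding hull of $K$. The two-sided localization of values in (1.1) is what allows us to get an exact answer for arbitrary sets.

The gain over (1.2) can be large. Let $d\ge2$, and let $K$ be the union of the $d+1$ rays from the center of a simplex through its vertices. Its convex hull is $\mathbb R^d$, whereas its hull in the sense of (1.4) is $K$ itself.

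Estimates of subgradients of pointwise limits by convex combinations are due to Ledyaev and Treiman [10, Sect. 6]. They were refined in [7, 8] and applied in [7] to infinite-horizon control, where lower limits express overtaking optimality. Inclusions such as (1.3) are known under uniform convergence [4], epi-convergence [13, Corollary 8.47], and its infinite-dimensional variants [9]. They also underlie the stability of viscosity solutions [3, Sect. 6]. The usual way to pass from pointwise convergence to epi-convergence is to assume equi-semicontinuity [6], [13, Theorem 7.10].

Our proof instead combines Osgood's category argument [12] with the doubling of variables familiar from viscosity solutions [3] and from the extremal principle [11]. We compare $f_n$ with the epi-limit of the same sequence. The condition that results is an analogue of the qualification condition in the subdifferential sum rule [11, 13].

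Section 2 introduces the hull. Section 3 proves (1.4) and its exactness. Section 4 treats (1.3) at generic points, and Section 5 gives an application to Hamilton–Jacobi inequalities.

## 2. Definitions and notation

A Banach space $\mathbb X$ is Fréchet smooth if some equivalent norm is of class $C^1$ away from zero. We write $B$ for the closed unit ball, and $|\cdot|$ for Euclidean norms. A Euclidean space is identified with its dual. For $Z\subset\mathbb X^*$ and a subspace $V$, the set of restrictions to $V$ of the elements of $Z$ is denoted by $Z|_V$.

The greatest lower semicontinuous minorant of $g$ is denoted by $\operatorname{lsc}g$. If $g(x)$ is finite, the Fréchet subdifferential $\hat\partial g(x)$ consists of all $\zeta$ such that $g(x+v)\ge g(x)+\zeta v+o(\|v\|)$. Otherwise it is empty. All subgradients below are Fréchet subgradients.

Functions $u_n$ *epi-converge* to $g$ if, for every $x$, one has $\liminf u_n(x_n)\ge g(x)$ for all sequences $x_n\to x$, and $u_n(x_n)\to g(x)$ for at least one such sequence. We use three standard facts. In the first two, $O$ is an open subset of a Euclidean space.

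**(F1)** For $g$ defined on $O$, we have $\zeta\in\hat\partial g(x)$ iff $g-\varphi$ has a finite local minimum at $x$ for some $C^1$ function $\varphi$ with $\nabla\varphi(x)=\zeta$ [13, Proposition 8.5].

**(F2)** A uniformly bounded sequence of continuous functions $u_n$ on $O$ has a subsequence that epi-converges to a lower semicontinuous function [5, Theorem 8.5]. If $u_n$ epi-converge to $g$ (for example, converge uniformly), then each $\zeta\in\hat\partial g(x)$ is a limit of subgradients $\zeta_n\in\hat\partial u_n(x_n)$ with $x_n\to x$. For the latter, take $\varphi$ from (F1) and minimize $u_n-\varphi+|\cdot-x|^2$ over a small ball.

**(F3)** Let $u$ be continuous on a Fréchet smooth space, and let $V$ be a finite-dimensional subspace. Every subgradient of $u|_{x+V}$ at $x$ is a limit of restrictions $\zeta_k|_V$ with $\zeta_k\in\hat\partial u(x_k)$ and $x_k\to x$. This is the weak fuzzy sum rule [1, Sect. 3.3] for $u$ and the indicator function of $x+V$.

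Let $K$ be a subset of a Euclidean space. Its *horizon cone* $K^\infty$ consists of $0$ and all limits of sequences $\lambda_kp_k$, where $p_k\in K$ and $0<\lambda_k\to0$. We call $K$ *line-free at infinity* if
$$K^\infty\cap(-K^\infty)=\{0\}.$$
The convex hull of $K^\infty$ may nevertheless be the whole space. Note that $K$, $\operatorname{cl}K$, and $\{0\}\cup[0;1]K$ have the same horizon cone.

Call a linear subspace $L$ *admissible* for $K$ if the orthogonal projection of $K$ to $L^\perp$ is line-free at infinity. This is a property of the image of $K$ in the quotient by $L$, so it does not depend on the inner product.

**Lemma 1.** *Every set $K$ has a least admissible subspace $L(K)$. It has an orthonormal basis $e_1,\dots,e_m$ such that*
$$e_j,\,-e_j\in(P_{j-1}K)^\infty,\qquad j=1,\dots,m, \tag{2.1}$$
*where $P_j$ is the orthogonal projection to $\{e_1,\dots,e_j\}^\perp$ and $P_0$ is the identity. Moreover, $K\subset K'$ implies $L(K)\subset L(K')$, and $K+L(K)\subset\operatorname{cl}\operatorname{co}K$.*

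P r o o f. Choose unit vectors satisfying (2.1) one after another for as long as possible. They are orthonormal, and their span $L$ is admissible.

Let $L'$ be admissible for some $K'\supset K$, and let $Q$ be the projection to $L'^\perp$. If $e_1,\dots,e_{j-1}\in L'$, then $Q=QP_{j-1}$. Hence $\pm Qe_j\in(QK')^\infty$, and so $e_j\in L'$. By induction, $L\subset L'$. This proves both minimality and monotonicity.

Finally, let $\langle\cdot,v\rangle$ be bounded above on $K$. If $v$ is orthogonal to $e_1,\dots,e_{j-1}$, then this functional is bounded above on $P_{j-1}K$, and (2.1) gives $v\perp e_j$. Thus every closed half-space containing $K$ contains $K+L$. □

We define the *cylindrical hull* of $K$ by
$$K^\sharp\triangleq\operatorname{cl}\big(K+L(K)\big).$$
It is monotone in $K$, and $\operatorname{cl}K\subset K^\sharp\subset\operatorname{cl}\operatorname{co}K$. Also, $\xi\in K^\sharp$ iff $P_m\xi\in\operatorname{cl}P_mK$.

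## 3. Subgradients of the lower limit

In this section and the next, $f_n:\mathbb X\to\mathbb R$ are continuous,
$$f_{\inf}\triangleq\liminf_{n\to\infty}f_n,\qquad f\triangleq\operatorname{lsc}f_{\inf},$$
and $Z_\delta(\bar x)$ is given by (1.1). The key step turns a pointwise lower bound into a uniform one.

**Proposition 2.** *Let $u_n$ be uniformly bounded continuous functions on an open subset $O$ of a Euclidean space. Assume that all their subgradients belong to a set $K$ that is line-free at infinity. If $\psi$ is continuous and $\liminf_nu_n\ge\psi$ at every point of $O$, then*
$$\liminf_{n\to\infty}\ \min_D\,(u_n-\psi)\ge0\quad\text{for every nonempty compact }D\subset O. \tag{3.1}$$

P r o o f. Suppose that (3.1) fails. By compactness and (F2), we can pass to a subsequence that epi-converges to a function $g$ with $g(y_0)<\psi(y_0)$ for some $y_0\in D$. By (F2), all subgradients of $g$ lie in $\operatorname{cl}K$. Choose numbers
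$$g(y_0)<c_0<c_1<\psi(y_0),$$
and shrink $O$ around $y_0$ so that $\psi>c_1$ on $O$.

**Step 1: category.** The set $F\triangleq O\cap\operatorname{cl}\{g<c_0\}$ is nonempty and locally compact. It is the union of the sets
$$F_N\triangleq\{y\in F\mid u_n(y)\ge c_1\text{ for all }n\ge N\},$$
which are closed in $F$ because the $u_n$ are continuous. By Baire's theorem, some $F_N$ has nonempty interior in $F$. The set $\{g<c_0\}$ is dense in $F$. Hence there is a closed ball $G\subset O$, with center $y_1$, such that
$$g(y_1)<c_0\qquad\text{and}\qquad u_n\ge c_1\ \text{ on }F\cap G\ \text{ for all }n\ge N. \tag{3.2}$$

**Step 2: doubling of variables.** Let $|u_n|\le C$. Put $\chi(y)\triangleq A|y-y_1|^2$, with $A$ so large that $\chi>2C+1$ on the boundary of $G$. Then
$$\mu\triangleq\min_G(g+\chi)\le g(y_1)<c_0,$$
and both $u_n+\chi$ and $g+\chi$ exceed $\mu+1$ on that boundary. Fix $M>0$, and let $(x_n,y_n)$ minimize
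$$\Phi_n(x,y)\triangleq(u_n+\chi)(x)+(g+\chi)(y)+M|x-y|$$
over $G\times G$.

A minimizer $y^*$ of $g+\chi$ on $G$ is interior to $G$. Testing $\Phi_n$ at $(y_n^*,y^*)$, where $y_n^*\to y^*$ and $u_n(y_n^*)\to g(y^*)$, we get $\limsup\Phi_n(x_n,y_n)\le2\mu$. On the other hand, epi-convergence and compactness give $\liminf\min_G(u_n+\chi)\ge\mu$. Consequently,
$$(u_n+\chi)(x_n)\to\mu,\qquad(g+\chi)(y_n)\to\mu.$$

Fix a large $n\ge N$. Both points are interior to $G$, and $u_n(x_n)<c_0$, $g(y_n)<c_0$. The last inequality gives $y_n\in F$, so $u_n(y_n)\ge c_1$ by (3.2). Therefore $x_n\ne y_n$. Put $\nu_M\triangleq(x_n-y_n)/|x_n-y_n|$. Minimality in each variable yields
$$-\nabla\chi(x_n)-M\nu_M\in\hat\partial u_n(x_n)\subset K,\qquad-\nabla\chi(y_n)+M\nu_M\in\hat\partial g(y_n)\subset\operatorname{cl}K.$$
The bound for $\nabla\chi$ on $G$ does not depend on $M$. Divide by $M$ and let $M\to\infty$ along a sequence for which $\nu_M\to\nu$. We obtain a unit vector with $\pm\nu\in K^\infty$, a contradiction. □

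We next localize this statement to a range of values and to a finite-dimensional slice. For an open set $U\subset\mathbb X$, numbers $\alpha<a<b<\beta$, and $N\in\mathbb N$, write $\omega=(U,\alpha,a,b,\beta,N)$ and put
$$Z_\omega\triangleq\{\zeta\in\hat\partial f_n(x)\mid n\ge N,\ x\in U,\ \alpha<f_n(x)<\beta\},\qquad u_n\triangleq\max\big(a,\min(f_n,b)\big). \tag{3.3}$$

**Lemma 2.** *Let $\mathbb X$ be Fréchet smooth, and let $V$ be a finite-dimensional subspace such that $Z_\omega|_V$ is line-free at infinity. Let $O\subset U$ be a relatively open subset of a translate of $V$. If $\psi:O\to[a;b]$ is continuous and $f_{\inf}\ge\psi$ on $O$, then the functions $u_n$ from (3.3) satisfy (3.1).*

P r o o f. Clearly, $\liminf u_n\ge\psi$ on $O$. By Proposition 2, it suffices to show that, for $n\ge N$, every subgradient $\zeta$ of $u_n|_O$ at a point $x$ belongs to $\operatorname{cl}(\{0\}\cup[0;1]Z_\omega|_V)$.

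If $f_n(x)\notin[a;b]$, then $u_n$ is constant near $x$ and $\zeta=0$. Otherwise, take smooth functions $\theta_k:\mathbb R\to\mathbb R$ with $0<\theta_k'\le1$ that converge locally uniformly to $s\mapsto\max(a,\min(s,b))$. By (F2), $\zeta$ is a limit of subgradients of $\theta_k\circ f_n|_O$ at points $x_k\to x$. Since $\theta_k$ is an increasing local diffeomorphism, these subgradients have the form $\theta_k'(f_n(x_k))\eta_k$ with $\eta_k\in\hat\partial(f_n|_O)(x_k)$. For large $k$ we have $\alpha<f_n(x_k)<\beta$, and (F3) gives $\eta_k\in\operatorname{cl}(Z_\omega|_V)$. □

**Theorem 1.** *Let $f_n$ be continuous functions on a Fréchet smooth space $\mathbb X$, let $f=\operatorname{lsc}\liminf_nf_n$, and let $\xi\in\hat\partial f(\bar x)$. Then, for every $\delta>0$ and every nonzero finite-dimensional subspace $E\subset\mathbb X$,*
$$\xi|_E\in\big(Z_\delta(\bar x)|_E\big)^\sharp.$$
*In particular, if $\mathbb X=\mathbb R^d$, then $\hat\partial f(\bar x)\subset Z_\delta(\bar x)^\sharp$.*

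P r o o f. We may assume that $\bar x=0$ and $f(0)=0$. Write $Z\triangleq Z_\delta(0)$, and equip $E$ with a Euclidean norm $|\cdot|\ge\|\cdot\|$. Let $V\subset E$ be the annihilator of $L(Z|_E)$. Then $Z|_V$ is line-free at infinity, and we must prove that
$$\xi|_V\in\operatorname{cl}(Z|_V). \tag{3.4}$$
If $V=\{0\}$, then $L(Z|_E)\ne\{0\}$, so $Z$ is nonempty and (3.4) holds. Let $V\ne\{0\}$.

Take for $U$ the open ball of radius $\delta$ about $0$, and for $N$ the least integer greater than $1/\delta$. Put $\beta=-\alpha=\delta$ and $b=-a=\delta/2$. Then $Z_\omega=Z$ in (3.3).

Fix $\varepsilon>0$. Choose $r>0$ so that
$$3r<\delta,\qquad(3\|\xi\|+4\varepsilon)r<\delta/2,\qquad f(x)\ge\xi x-\varepsilon\|x\|\ \text{ on }3rB.$$
Since $\operatorname{lsc}f_{\inf}(0)=0$, there is a point $z$ with $\|z\|<r$ and $f_{\inf}(z)<\xi z+\varepsilon r$.

Apply Lemma 2 to $O=\{z+v\mid v\in V,\ |v|<2r\}$ and $\psi(x)=\xi x-3\varepsilon r$. For all large $n$, we get
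$$u_n(z+v)-\xi(z+v)\ge-4\varepsilon r\qquad(v\in V,\ |v|\le r).$$
Among these indices, choose $n\ge N$ with $u_n(z)<\xi z+\varepsilon r$. The function
$$v\mapsto u_n(z+v)-\xi(z+v)+5\varepsilon|v|^2/r$$
is less than $\varepsilon r$ at $0$ and at least $\varepsilon r$ on the sphere $|v|=r$ of $V$. Hence its minimum over the ball is attained at an interior point $v$.

For $x\triangleq z+v$ we have $-4\varepsilon r\le u_n(x)-\xi x<\varepsilon r$. Thus $|u_n(x)|<\delta/2$, and $u_n=f_n$ near $x$. It follows that $\xi|_V-10\varepsilon v/r$ is a subgradient of $f_n|_{z+V}$ at $x$. By (F3), it belongs to $\operatorname{cl}(Z|_V)$. Its distance from $\xi|_V$ is at most $10\varepsilon$, and $\varepsilon$ is arbitrary. This proves (3.4). □

The next theorem shows that no point can be removed from the cylindrical hull.

**Theorem 2.** *Let $K\subset\mathbb R^d$ be any set, and let $\xi\in K^\sharp$. There are continuous piecewise affine functions $f_n$ that converge at every point of $\mathbb R^d$ to a lower semicontinuous function $f$ such that*
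$$f(0)=0,\qquad Z_1(0)\subset K,\qquad\xi\in\hat\partial f(0).$$

P r o o f. Take $e_1,\dots,e_m$ from Lemma 1. Write $x_j\triangleq\langle x,e_j\rangle$ and $[s]\triangleq\max(-1,\min(s,1))$. Choose $p_n\in K$ with $P_mp_n\to P_m\xi$.

**Construction.** Fix $n$ and put $\varepsilon_m\triangleq1/n$. We proceed with $j=m,\dots,1$. Given $\varepsilon_j$, use (2.1) to find $q_j^\pm\in K$ and $T_j^\pm\ge1/\varepsilon_j$ such that
$$\big|P_{j-1}q_j^\pm/T_j^\pm\mp e_j\big|\le\varepsilon_j/(2n).$$
Put $\ell_j^\pm(x)\triangleq\langle q_j^\pm,x\rangle/T_j^\pm$. Then choose $\varepsilon_{j-1}\in(0;\varepsilon_j]$ so small that
$$|\ell_j^\pm(x)\mp x_j|\le\varepsilon_j \tag{3.5}$$
whenever $|x|<n$ and $|x_i|<5\varepsilon_{j-1}$ for all $i<j$. In particular, (3.5) holds on $R_{j-1}$, where
$$R_j\triangleq\{x\mid|x|<n,\ \ |x_i|<5\varepsilon_i\text{ for }1\le i\le j\}.$$
Define
$$A_j\triangleq\Big[\min_\pm T_j^\pm(\ell_j^\pm+3\varepsilon_j)\Big],\qquad C_j\triangleq\Big[\max_\pm T_j^\pm(\ell_j^\pm-7\varepsilon_j)\Big],$$
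$$w_{m+1}\triangleq[\langle p_n,\cdot\rangle],\qquad w_j\triangleq\max\big(\min(w_{j+1},A_j),\,C_j\big),\qquad f_n\triangleq w_1.$$
By (3.5) and $T_j^\pm\varepsilon_j\ge1$, the following statements hold on $R_{j-1}$.

1. If $|x_j|\le5\varepsilon_j$, then $C_j=-1$ and $w_j=\min(w_{j+1},A_j)$.
2. If $|x_j|\le\varepsilon_j$, then also $A_j=1$, so $w_j=w_{j+1}$.
3. If $|x_j|\ge5\varepsilon_j$, then $A_j=-1$ and $w_j=[T_j^\sigma(\ell_j^\sigma-7\varepsilon_j)]$, where $\sigma$ is the sign of $x_j$.
4. If $|x_j|\ge9\varepsilon_j$, then $w_j=1$.

**Subgradients.** We claim that, near every point of $R_{j-1}$ where $|w_j|<1$, the function $w_j$ is a minimum of finitely many affine functions with gradients in $K$. This is clear for $j=m+1$. Assume it for $j+1$.

If $|x_j|=5\varepsilon_j$, then $w_j=-1$ by statements 1 and 3. If $|x_j|>5\varepsilon_j$, the claim follows from statement 3. If $|x_j|<5\varepsilon_j$, then $x\in R_j$, and $w_j=\min(w_{j+1},A_j)$ near $x$. A term of this minimum that is inactive at $x$ can be dropped locally. An active term has its value in $(-1;1)$ and is therefore locally of the required form. This proves the claim.

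A subgradient of a minimum of affine functions equals the gradient of any active one. The case $j=1$ therefore shows that $\hat\partial f_n(x)\subset K$ whenever $|x|<1$ and $|f_n(x)|<1$.

**The limit.** If $x\in L(K)^\perp$, statement 2 gives $f_n(x)=[\langle p_n,x\rangle]$ for $n>|x|$, and this tends to $[\langle\xi,x\rangle]$. Otherwise, let $j$ be the first index with $x_j\ne0$. For large $n$, statements 2 and 4 give $f_n(x)=w_j(x)=1$.

Thus $f=[\langle\xi,\cdot\rangle]$ on $L(K)^\perp$ and $f=1$ elsewhere. This function is lower semicontinuous, vanishes at $0$, and majorizes $\langle\xi,\cdot\rangle$ near $0$. □

**Corollary 1.** *Let $\mathbb X=\mathbb R^d$, let $f(\bar x)$ be finite, and let $Z_\delta(\bar x)$ be line-free at infinity for some $\delta>0$. Then (1.3) holds, and $f(\bar x)=\liminf_{n\to\infty,\,x\to\bar x}f_n(x)$.*

P r o o f. For $\delta'\le\delta$ we have $Z_{\delta'}(\bar x)^\sharp=\operatorname{cl}Z_{\delta'}(\bar x)$, so Theorem 1 gives (1.3). In the second assertion, the inequality "$\ge$" always holds. For the converse, apply Lemma 2 with $V=\mathbb R^d$, the levels $a,b=f(\bar x)\mp\delta/2$, a constant $\psi\in(a;f(\bar x))$, and a small ball $O$ about $\bar x$ on which $f>\psi$. □

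**Remark 1.** Theorem 1 for one-dimensional $E$ shows that $\xi$ belongs to the weak* closed convex hull of $Z_\delta(\bar x)$. In a reflexive space this hull is the norm closed one. So Theorem 1 contains Proposition 1 for convergent sequences.

**Remark 2.** For upper limits, the convex hull cannot be reduced. Let $p_n$ take each value in a countable dense subset of a nonempty $K\subset\mathbb R^d$ infinitely often. Then $\limsup_n\langle p_n,\cdot\rangle$ is the support function of $K$, and its subdifferential at $0$ is $\operatorname{cl}\operatorname{co}K$.

**Remark 3.** Continuity cannot be weakened to lower semicontinuity in Theorem 1. On the real line, let $f_n(x)=|x-1/n|$ for $x\ne1/n$, and let $f_n(1/n)=-1$. The limit is $|x|$, which has the subgradient $0$ at the origin, but $Z_1(0)^\sharp=\{-1,1\}$.

## 4. Subgradients at generic points

If $L(K)\ne\{0\}$, the limit constructed in Theorem 2 is discontinuous, and the additional subgradients occur on a proper subspace. We now show that, at generic points, a one-dimensional $L$ has no effect, while a two-dimensional one can.

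**Theorem 3.** *Let $f_n$ be continuous functions on $\mathbb R^d$, and let $f=\operatorname{lsc}\liminf_nf_n$. There is a meagre set $\Sigma$ such that (1.3) holds at every $\bar x\notin\Sigma$ for which $f(\bar x)$ is finite and $\dim L(Z_\delta(\bar x))\le1$ for some $\delta>0$.*

P r o o f. **The exceptional set.** Consider the countably many tuples $\omega$ in (3.3) for which the levels are rational and $U$ is a ball with rational center and radius. For each of them with $L(Z_\omega)=\mathbb R\nu$, $|\nu|=1$, write $x=(t,y)$, where $t=\langle\nu,x\rangle$ and $y\in\nu^\perp$. Fix a countable family of closed balls $D\subset\nu^\perp$ whose relative interiors form a base of $\nu^\perp$. For such $D$, rational $c$, and $k\in\mathbb N$, the set
$$S\triangleq\{t\mid u_n\ge c\text{ on }\{t\}\times D\text{ for all }n\ge k\}$$
is closed. Hence the set of points $(t,y)$ with $t$ on the boundary of $S$ is nowhere dense. Let $\Sigma$ be the union of all these sets.

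**Localization.** Let $\bar x$ and $\delta$ be as in the statement, and let $\xi\in\hat\partial f(\bar x)$. Choose a rational tuple with $\bar x\in U$, $a<f(\bar x)<b$, and $Z_\omega\subset Z_\delta(\bar x)$. Then $\dim L(Z_\omega)\le1$. If this dimension is zero, Corollary 1 applies, because $Z_{\delta'}(\bar x)\subset Z_\omega$ for small $\delta'$.

So let $L(Z_\omega)=\mathbb R\nu$, and translate so that $\bar x=0$ and $f(0)=0$. By (F1), there is a $C^1$ function $\varphi$ with $\varphi(0)=0$, $\nabla\varphi(0)=\xi$, and $f\ge\psi\triangleq\varphi+|\cdot|^2$ near $0$. Take any $r>0$ so small that $3rB\subset U$ and
$$f\ge\psi,\qquad a<\varphi-r^2,\qquad\varphi+9r^2<b\qquad\text{on }3rB.$$
Lemma 2 with $V=\nu^\perp$ gives
$$\liminf_n\min_{\{t\}\times D}(u_n-\psi)\ge0\qquad\text{for }|t|\le r\text{ and nonempty compact }D\subset\{|y|<2r\}. \tag{4.1}$$

**A thin cylinder.** Given $y_0$ with $|y_0|\le r$, choose a ball $D\subset\{|y|<2r\}$ of our family with $y_0$ in its relative interior, and a rational $c$, such that
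$$\psi-r^2/2<c<\psi\quad\text{on }\{0\}\times D.$$
By (4.1), the corresponding set $S$ contains $0$ for some $k$. Since $\bar x\notin\Sigma$, it contains a neighborhood of $0$. Hence $u_n\ge\psi-r^2/2$ on a fixed neighborhood of $(0,y_0)$ for all $n\ge k$. By compactness, there is $s\in(0;r]$ such that, for large $n$,
$$u_n-\varphi\ge|x|^2-r^2/2\quad\text{on }Q\triangleq\{|t|\le s,\ |y|\le r\}. \tag{4.2}$$

Use (4.2) where $|y|=r$, and (4.1) where $t=\pm s$. We find that $u_n-\varphi\ge s^2/2$ on the whole boundary of $Q$ for large $n$.

There is an interior point $z$ of $Q$ with $f_{\inf}(z)<\varphi(z)+s^2/2$. Therefore, for infinitely many $n$, the minimum of $u_n-\varphi$ over $Q$ is less than $s^2/2$ and is attained at an interior point $x$. By (4.2), $|u_n(x)-\varphi(x)|\le r^2/2$. So $u_n=f_n$ near $x$, and $\nabla\varphi(x)\in\hat\partial f_n(x)$. Letting $r\downarrow0$, we obtain (1.3). □

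**Remark 4.** By Lemma 1, the assumption on the dimension holds if $\operatorname{cl}\operatorname{co}Z_\delta(\bar x)$ contains no two-dimensional plane. Thus, in $\mathbb R^2$, at every point outside a meagre set where $f$ is finite, either (1.3) holds or the right-hand side of (1.2) is the whole plane for all $\delta$.

The next theorem shows that the bound on the dimension is sharp. Its proof uses thin moving layers, as do the classical Runge-type examples of nonuniform convergence. A different failure of a one-dimensional property of derivatives in the plane was found by Buczolich [2].

**Theorem 4.** *Let $v_1,v_2\in\mathbb R^d$ be linearly independent. Every continuous function $g:\mathbb R^d\to\mathbb R$ is the limit, at every point, of polynomials $f_n$ such that*
$$\max\big(\langle\nabla f_n(x),v_1\rangle,\langle\nabla f_n(x),v_2\rangle\big)>1\quad\text{for all }x\in nB.$$

P r o o f. Choose linear coordinates in which $v_1=(1,0,\dots,0)$ and $v_2=(0,1,\dots,1)$. Each coordinate function then has derivative $1$ along one of these vectors and $0$ along the other.

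For a closed coordinate box $Q$, put $m_Q\triangleq\min_Qg$ and $M_Q\triangleq\max_Qg$. Call $u\in C^\infty(\mathbb R^d)$ *good on $Q$* if
$$m_Q\le u\le M_Q\quad\text{and}\quad\max(\partial_{v_1}u,\partial_{v_2}u)\ge0\quad\text{on }Q.$$
For example, the constant $m_Q$ is good.

**Gluing.** Let a hyperplane $x_i=c$ cut $Q$ into boxes $Q^-\subset\{x_i\le c\}$ and $Q^+\subset\{x_i\ge c\}$. Let $u^\pm$ be good on $Q^\pm$, and let $\eta>0$. Take a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty;1/3]$ and to $1$ on $[2/3;\infty)$. With $t\triangleq(x_i-c)/\eta$, put
$$u\triangleq\begin{cases}u^-+\chi(t+2)\,(M_Q-u^-),&t\le-1,\\ M_Q+\chi\big((t+1)/2\big)\,(m_Q-M_Q),&|t|\le1,\\ m_Q+\chi(t-1)\,(u^+-m_Q),&t\ge1.\end{cases}$$
This function is smooth, lies between $m_Q$ and $M_Q$ on $Q$, and equals $u^\pm$ where $\pm(x_i-c)\ge2\eta$.

For both $v=v_1$ and $v=v_2$, we have $\partial_vt\ge0$. Hence, on $Q$, we get $\partial_vu\ge(1-\chi(t+2))\,\partial_vu^-$ in the first zone and $\partial_vu\ge\chi(t-1)\,\partial_vu^+$ in the third. In the middle zone $u$ depends only on $x_i$, so one of the two derivatives vanishes. Thus $u$ is good on $Q$.

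**The sequence.** Let $Q_n\triangleq[1/n-2^n;\,1/n+2^n]^d$. Bisect it repeatedly, taking the coordinate directions in cyclic order, until all pieces are cubes of side $2^{-n}$. Put a good constant on each piece. Undo the bisections in reverse order, gluing each time with $\eta=1/(4n)$. This gives a function $g_n$ that is good on $Q_n$.

Fix a point $x$ and $k\in\mathbb N$. If $x_i\in2^{-k}\mathbb Z$, the distance from $x_i$ to $1/n+2^{-k}\mathbb Z$ equals $1/n$ for large $n$. Otherwise, this distance has a positive limit. In both cases it eventually exceeds $2\eta$.

All gluings performed after the cubes of side $2^{-k}$ have been assembled take place along the hyperplanes $x_i\in1/n+2^{-k}\mathbb Z$. So, for large $n$, they do not change the value at $x$. Therefore $g_n(x)\in[m_Q;M_Q]$ for a cube $Q\ni x$ of side $2^{-k}$. Since $g$ is continuous and $k$ is arbitrary, $g_n(x)\to g(x)$.

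Finally, apply this construction to $g-\ell$, where $\ell(x)\triangleq2(x_1+x_2)$, and add $\ell$ back. We obtain smooth functions converging to $g$ pointwise, for which the larger of the two derivatives is at least $2$ on $Q_n$. Approximate each by a polynomial so that the values and the two derivatives change by less than $1/n$ on $Q_n$. Since the cubes eventually contain any given ball, a subsequence has the required property. □

**Remark 5.** Apply Theorem 4 in the plane to $g=0$, and regard the polynomials as functions on $\mathbb R^d$, $d\ge2$. Their gradients lie in a plane, so $\dim L(Z_\delta(\bar x))\le2$. At every point $\bar x$ we have $0\in\hat\partial f(\bar x)$, but $0\notin\operatorname{cl}Z_\delta(\bar x)$ for small $\delta$. Thus (1.3) fails everywhere.

## 5. Pointwise limits of viscosity supersolutions

Let $\Omega\subset\mathbb R^d$ be nonempty, open, and bounded. For a closed set $K$, denote by $\mathcal S(K)$ the class of continuous functions on $\Omega$ all of whose subgradients lie in $K$. If $K=\{H\ge0\}$, these are the continuous viscosity supersolutions of $H(\nabla u)=0$.

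**Theorem 5.** *Let $K\subset\mathbb R^d$ be closed and star-shaped with respect to some point $p_0$. The following conditions are equivalent:*

*(a) every continuous function that is a pointwise limit of a sequence from $\mathcal S(K)$ belongs to $\mathcal S(K)$;*

*(b) if $K$ contains a line with direction $\nu$, then $K+\mathbb R\nu=K$.*

P r o o f. **(b) implies (a).** Take $e_1,\dots,e_m$ from Lemma 1, and suppose that $K$ is invariant under translations along $e_1,\dots,e_{j-1}$. Then $P_{j-1}K\subset K$, so $\pm e_j\in K^\infty$. Since $K$ is closed and star-shaped, it contains $p_0+\mathbb Re_j$. By (b), it is invariant along $e_j$. Induction gives $K^\sharp=K$.

Now apply Theorem 1 near any point of $\Omega$, extending the functions from a small closed ball by composition with the nearest point projection. For small $\delta$ we have $Z_\delta(\bar x)^\sharp\subset K^\sharp=K$, which proves (a).

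**(a) implies (b).** Let $q+\mathbb R\nu\subset K$ and $p\in K$. Assume that $0\in\Omega$, and write $t\triangleq\langle\nu,x\rangle$. Let $c$ be the Cantor function, extended by constants outside $[0;1]$. Let $J_n$ be the set of midpoints of the $2^n$ intervals remaining at stage $n$ of the construction of the Cantor set. Put $c_n(t)\triangleq2^{-n}\#\{s\in J_n\mid s\le t\}$, so that $|c_n-c|\le2^{-n}$. Choose $C>\sup_{x\in\Omega}|\langle q-p,x\rangle|$ and define
$$f_n(x)\triangleq\min\big(\langle p,x\rangle+c_n(t),\ \ \langle q,x\rangle-C+T_n\operatorname{dist}(t,J_n)\big).$$

Near the hyperplanes $t\in J_n$ the second term is the smaller one, so $f_n$ is continuous. A subgradient of $f_n$ is a subgradient of an active term. It therefore equals $p$ or lies in $q+\mathbb R\nu$. Thus $f_n\in\mathcal S(K)$.

Take $T_n$ so large that the first term is the smaller one unless $t$ lies in an open interval removed at stage $n+1$. Each $t$ lies in such an interval for at most one $n$. Hence $f_n$ converges pointwise to $\langle p,x\rangle+c(t)$.

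Since $c(t)/t\to\infty$ as $t\downarrow0$, the subdifferential of this continuous limit at $0$ contains $p+s\nu$ for all $s\ge0$. By (a), this ray lies in $K$. Replacing $\nu$ by $-\nu$ gives (b). □

**Remark 6.** Theorem 5 applies to every continuous positively homogeneous Hamiltonian, convex or not. For example, let $H$ be continuous and positively homogeneous of degree one, with $H(p)+H(-p)<0$ for $p\ne0$. The cone $\{(q,p)\mid q+H(p)\ge0\}$ contains no line. Hence a continuous pointwise limit of continuous viscosity supersolutions of $u_t+H(\nabla_xu)=0$ is again a supersolution.

**Remark 7.** The implication from (a) to (b) was proved for every closed set $K$. We do not know whether the converse holds without star-shapedness. Theorem 2 does not answer this question, because it constrains subgradients only at the levels selected by (1.1).
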